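\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bL}{\boldsymbol{\Lambda}}

\begin{document}

\title{Correlation Inequalities for Elliptical Distributions with Arbitrary Generators: Circular Convex Sets and Planar Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
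\maketitle

\begin{abstract}
For a centered normal vector, the probability of a product of two symmetric convex sets increases when the cross-covariance is scaled up. The problem of proving this for every elliptical distribution goes back to Das Gupta, Eaton, Olkin, Perlman, Savage and Sobel (1972), who treated a block of dimension one. We solve the complex version of the problem. For centered complex elliptical vectors and convex sets invariant under multiplication by $e^{i\theta}$, the monotonicity holds for every generator, in every dimension and for any number of blocks. The cross-dispersions may be scaled at different rates, given by squared Euclidean distances. The sets may also depend on an additional real component that has zero cross-dispersion with the blocks and may be skewed by location-scale mixing. It follows that Royen's chi-square inequality, in its monotone form, holds for all elliptical generators when there are at least two degrees of freedom. The proof rests on Hodge--Riemann relations of degree two for polytopes with a Lorentzian weight. For real vectors and sets that are only symmetric, we prove the two-block statement for every generator when one block has dimension at most two, and we show that the version with different rates fails for three blocks.
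\end{abstract}

\section{Introduction and Motivation}\label{intro}

The inequality of \citet{Slepian} says that orthant probabilities of a normal vector increase with its correlations. \citet{DG} showed that normality is irrelevant here, since the inequality holds for every elliptical generator. \citet{Yin} obtained this and other comparisons from an identity for differences of expectations. \citet{PZY} carried them over to the generalized location-scale mixtures of elliptical (GLSE) distributions,
\begin{equation}\label{glse}
\bY\overset{d}{=}\boldsymbol{\mu}+\alpha(\bZ)\bX+\beta(\bZ)\boldsymbol{\delta},
\end{equation}
where $\bX$ is centered elliptical and independent of $\bZ$, and $\alpha,\beta\ge0$. Their sufficient conditions need no assumption on the shape of the generator, because the integrand in the identity has a fixed sign.

For two-sided events the integrand changes sign. Let $(\bX_1,\bX_2)$ be centered elliptical with dispersion matrix
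\begin{equation}\label{two}
\bS_\tau=\begin{pmatrix}\bS_{11}&\tau\bS_{12}\\ \tau\bS_{21}&\bS_{22}\end{pmatrix},\qquad 0\le\tau\le1,
\end{equation}
and let $K_1,K_2$ be symmetric convex sets. The question is whether
\begin{equation}\label{problem}
P_\tau(\bX_1\in K_1,\ \bX_2\in K_2)\quad\text{is nondecreasing in }\tau .
\end{equation}
When one block is one-dimensional, \citet{Sidak} proved \eqref{problem} for normal rectangles and \citet{DG} proved it for all elliptical densities. The problem for larger blocks goes back to the latter paper, and its normal case became the Gaussian correlation conjecture; see \citet{SSZ}. \citet{Pitt} settled the planar normal case. \citet{Royen} settled the general normal case, together with an extension to multivariate chi-square distributions; see also \citet{LM}. Normal scale mixtures follow by conditioning. Recent work of \citet{NT}, \citet{MNT} and \citet{Courtade} relaxes the symmetry of the sets and strengthens the inequality, always for Gaussian measures.

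For an arbitrary generator, the best published result known to us is still that of \citet{DG}. The statement for all generators is equivalent to the statement for the uniform distribution on a sphere. That distribution is not log-concave and has no independent components, whereas the Gaussian proofs rely on such properties.

This paper proves \eqref{problem} for every generator in the following cases.
\begin{enumerate}
\item The vector is complex elliptical and the convex sets are invariant under multiplication by $e^{i\theta}$ (Theorem \ref{main}). This is the full complex analogue of the problem. Any number of blocks is allowed, and block $(j,l)$ of the dispersion may be multiplied by $\tau^{|\lambda_j-\lambda_l|^2}$ for arbitrary points $\lambda_j$ of a Euclidean space.
\item The vector is a real matrix with $k\ge2$ columns and dispersion $\mathbf I_k\otimes\bS_\tau$, and the convex sets are invariant under the right action of $O(k)$ (Corollary \ref{columns}). Problem \eqref{problem} is the case $k=1$.
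\item The vector is real, the sets are symmetric, and one of the two blocks has dimension at most two (Theorem \ref{planar}). In particular \eqref{problem} holds in total dimension at most five.
\end{enumerate}
The real analogue of the multi-block statement in (1) is false (Example \ref{counter}). We do not settle \eqref{problem} for general symmetric sets when both real blocks have dimension at least three.

The proof of (1) has two parts. First, circular symmetry turns the derivative in $\tau$ into a second derivative in another direction. A device of this kind was used by \citet{BC} for plurisubharmonic functions of complex normal vectors. Second, that derivative is a fourth-order derivative of a weighted volume, and its sign is given by a Hodge--Riemann relation of degree two. Such relations are known for the ordinary volume of a simple polytope \citep{McMullen,Timorin}. We prove them for the weight $s^2-|\mathbf x|^2$ and then show that the boundary of the ball, where this weight vanishes, contributes nothing.

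Section \ref{prelim} collects the tools. Section \ref{HRsec} proves the weighted Hodge--Riemann relations. Section \ref{results} contains the comparison theorems, Section \ref{appl} gives applications, and Section \ref{remarks} describes what remains open.

\section{Preliminaries}\label{prelim}

Convex sets are assumed closed. We use the theorem of \citet{Prekopa}: a marginal of a log-concave function is log-concave.

\subsection{Elliptical distributions}

We write $\bX\sim{\rm ELL}_N(\boldsymbol\mu,\bL,\psi)$ if $\bX\overset d=\boldsymbol\mu+R\bL^{1/2}\bU$. Here $\bU$ is uniform on the unit sphere of $\R^N$, and $R\ge0$ is independent of $\bU$ with a law determined by the characteristic generator $\psi$ \citep{FKN}. No moments or densities are assumed. If $\bX\sim{\rm ELL}_N(\mathbf 0,\bL,\psi)$ and $\bZ$ has distribution function $H$, the law of \eqref{glse} is denoted by ${\rm GLSE}_N(\boldsymbol\mu,\bL,\boldsymbol\delta,\psi,\alpha,\beta,H)$.

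The next lemma is a differential form of the identity of \citet{Yin}; compare \citet{FJP}. Let $\bL$ be positive definite and $\mathbf S$ symmetric. Let $\partial_{\mathbf S}$ be the derivative in $\bL$ along $\mathbf S$, and put
\[
q(\mathbf x)=\mathbf x^T\bL^{-1}\mathbf x,\qquad w=(1-q)_+,\qquad \X={\rm tr}(\mathbf S\nabla^2).
\]

\begin{lemma}\label{identity}
\begin{enumerate}
\item If $g$ is smooth and rapidly decreasing and $\bar g(u)=\int_u^\infty g$, then
\[
\partial_{\mathbf S}\big\{|\bL|^{-1/2}g(q)\big\}=\tfrac14|\bL|^{-1/2}\X\{\bar g(q)\}.
\]
\item Let $f\in C^4(\R^N)$, $F_0(\bL)=Ef(\bL^{1/2}\bU)$ and $F_1(\bL)=Ef(\bL^{1/2}\bU')$, where $\bU'$ is uniform in the unit ball. There are $c_0,c_1>0$, depending only on $N$, such that
\[
\partial_{\mathbf S}F_1=c_1|\bL|^{-1/2}\int(\X f)\,w,\qquad
\partial_{\mathbf S}^2F_0=c_0|\bL|^{-1/2}\int(\X^2f)\,w .
\]
\end{enumerate}
\end{lemma}

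\begin{proof}
1. Both sides equal $-|\bL|^{-1/2}\{\frac12g(q)\,{\rm tr}(\bL^{-1}\mathbf S)+g'(q)\,\mathbf x^T\bL^{-1}\mathbf S\bL^{-1}\mathbf x\}$.

2. For compactly supported $g$, apply part 1 once or twice and integrate by parts against $f$. Then let $g$ tend to $1_{[0,1]}$ or to the unit mass at $1$, respectively. All the integrals converge locally uniformly in $\bL$.
\end{proof}

\subsection{Circular sets and matrices}

Identify $\C^n=\C^{n_1}\times\dots\times\C^{n_m}$ with $\R^{2n}$, and let $\mathbf J$ be multiplication by $i$. Points of $\C^n\times\R^r$ are written $\mathbf x=(\mathbf z,\mathbf v)$, and $N=2n+r$. The case $r=0$ is allowed.

\begin{definition}
A real symmetric $2n\times2n$ matrix is \emph{circular} if it commutes with $\mathbf J$, that is, if it is the real form of a Hermitian matrix. A set $K\subset\C^{n}\times\R^r$ is \emph{circular} if $(\mathbf z,\mathbf v)\in K$ implies $(e^{i\theta}\mathbf z,\mathbf v)\in K$ for all real $\theta$.
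\end{definition}

Elliptical vectors with circular dispersion are the complex elliptical vectors. By rotating supporting half-spaces, every circular convex set is seen to be a countable intersection of sets $\{G\le t\}$, where
\begin{equation}\label{gauge}
G(\mathbf z,\mathbf v)=|a(\mathbf z)|+b(\mathbf v),\qquad a\text{ complex linear},\quad b\text{ real linear}.
\end{equation}

\subsection{Volume polynomials}

Let $V$ be a homogeneous polynomial of degree $D\ge2$. Let $A^k(V)$ be the space of homogeneous constant-coefficient differential operators of order $k$, modulo those that annihilate $V$. For a point $p$ and $2k\le D$, put $B_k(\D,\D')=(\D\D'V)(p)$. Call $\D\in A^k(V)$ \emph{primitive} if all derivatives of order $k-1$ of $\D V$ vanish at $p$.

\begin{definition}
$V$ has property (HR) at $p$ if $V(p)>0$ and, for each $k\in\{1,2\}$ with $2k\le D$, the form $(-1)^kB_k$ is positive definite on the primitive elements of $A^k(V)$.
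\end{definition}

Let $\partial_p$ be the derivative in the direction $p$. By Euler's identity, the primitive spaces are the orthogonal complements of $\partial_p$ and of $\partial_pA^1$, and $B_2(\partial_p\D,\partial_p\D')=(D-2)(D-3)B_1(\D,\D')$. So, when $V(p)>0$,
\begin{equation}\label{signature}
\text{(HR)}\iff\text{each of these forms $B_k$ is nondegenerate with $\dim A^1-1$ negative squares.}
\end{equation}
Property (HR) is preserved under composition with a surjective linear map.

\begin{lemma}[\citealp{McMullen,Timorin}]\label{MT}
Let $P(h)=\{\mathbf x\in\R^d:\langle\mathbf n_i,\mathbf x\rangle\le h_i\}$ be a simple polytope in which every inequality defines a facet. Near $h$, its volume is a homogeneous polynomial ${\rm Vol}$ of degree $d$ in the support numbers, which has property (HR) at $h$ if $d\ge2$. The annihilator of ${\rm Vol}$ is generated by the operators $T_{\mathbf a}=\sum_i\langle\mathbf n_i,\mathbf a\rangle\partial_i$, $\mathbf a\in\R^d$, and by the monomials $\partial_{i_1}\cdots\partial_{i_k}$ indexed by facets with empty intersection.
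\end{lemma}

\section{Hodge--Riemann Relations with an Elliptical Weight}\label{HRsec}

Let $\mathbb L$ be a finite-dimensional space with a nondegenerate symmetric bilinear form $[\cdot,\cdot]$ having exactly one positive square. Let $\mathcal C$ be one component of $\{c:[c,c]>0\}$. The following lemma is suggested by the volume formula for toric bundles \citep{HKM}, with $[\cdot,\cdot]$ in the role of the intersection form of a surface. Step 1 of its proof follows the induction of \citet{Timorin}.

\begin{lemma}\label{lorentz}
Let $P(h)$ be as in Lemma \ref{MT}, let $\mathbf M:\R^d\to\mathbb L$ be linear, and suppose $c+\mathbf MP(h)\subset\mathcal C$. Then
\[
V(h',c')=\int_{P(h')}[c'+\mathbf M\mathbf x,\,c'+\mathbf M\mathbf x]\,d\mathbf x
\]
is, near $p=(h,c)$, a homogeneous polynomial of degree $D=d+2$ with property (HR) at $p$.
\end{lemma}

\begin{proof}
The vertices of $P(h')$ are linear in $h'$, so triangulation shows that $V$ is a homogeneous polynomial. We use induction on $d$; the case $d=0$ is clear. Translating $P$ by $\mathbf a$ and $c'$ by $-\mathbf M\mathbf a$ leaves $V$ unchanged. So we may assume that all $h_i>0$ and that $c\in\mathcal C$.

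\emph{Step 1: the forms $B_k$ are nondegenerate.} We have $\partial_p=\sum_ih_i\partial_i+\partial_c$. Up to a positive constant, $\partial_iV$ is the same integral over the $i$th facet. It is therefore a polynomial of the same type in dimension $d-1$, composed with a surjective linear map, and it has property (HR) at $p$. Also, $\frac12\partial_cV$ is the volume of
\[
\{(\mathbf x,u):\mathbf x\in P(h'),\ 0\le u\le[c,c'+\mathbf M\mathbf x]\}.
\]
This polytope is simple, because $[c,c+\mathbf M\mathbf x]>0$ on $P(h)$. Its support numbers depend linearly on $(h',c')$, surjectively modulo translations. By Lemma \ref{MT}, $\partial_cV$ has property (HR) at $p$.

Let $\D$ lie in the kernel of $B_k$, so that all derivatives of order $k$ of $\D V$ vanish at $p$. If $D=2k$, this means $\D V=0$. If $D>2k$, then $\D$ is primitive for each $\partial_iV$ and for $\partial_cV$, and
\[
0=(D-2k)\,\D^2V(p)=\sum_ih_i\,\D^2\partial_iV(p)+\D^2\partial_cV(p).
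\]
Every term on the right has the sign $(-1)^k$ or is zero. Hence all vanish, and $\D$ annihilates each $\partial_iV$ and $\partial_cV$. Thus $\D V$ does not depend on $h'$. It is homogeneous of degree $D-k\ge2$, and the only term of $V$ of degree at least two in $c'$ is ${\rm Vol}(h')[c',c']$. So $\D V$ is a constant multiple of $[c',c']$. Since $\partial_c\D V=0$, it is zero.

\emph{Step 2: the signature.} For $0\le\epsilon\le1$ define $V_\epsilon$ with $\epsilon\mathbf M$ in place of $\mathbf M$. Step 1 applies to every $V_\epsilon$. So $B_k$, regarded as a form on all operators of order $k$, has rank $\dim A^k(V_\epsilon)$. This rank is constant for $\epsilon>0$, because $V_\epsilon(h',c')=\epsilon^{-d}V(\epsilon h',c')$.

The polynomial $V_\epsilon$ is annihilated by the monomials of Lemma \ref{MT}, by $T_{\mathbf a}-\epsilon\partial_{\mathbf M\mathbf a}$, and by the second-order operators in $c'$ that annihilate $[c',c']$. These relations reduce any operator of order $k\le2$ to a combination of products of basis elements of $A^j({\rm Vol})$ and $A^{k-j}([c',c'])$, $0\le j\le k$. For $V_0={\rm Vol}(h')[c',c']$ these products form a basis. So the rank at $\epsilon>0$ is at most the rank at $0$. By lower semicontinuity the rank is constant on $[0,1]$, and hence so is the signature.

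By \eqref{signature}, it remains to check (HR) for $V_0$. Modulo translations, the area of a polygon with $\dim\mathbb L+2$ sides is a quadratic form of the same signature as $[c',c']$. After rescaling the polygon, an isometry of the two forms carries its support numbers to $c$. So $V_0$ is the volume polynomial of the product of $P(h)$ with a polygon, and Lemma \ref{MT} applies.
\end{proof}

\begin{corollary}\label{ineq}
In Lemma \ref{lorentz}, let $D\ge4$ and let $\D$ have order two. There is a vector $y$ with $\partial_y\nabla V(p)=\nabla\D V(p)$, and every such $y$ satisfies
\[
\D^2V(p)\ge\frac{D-3}{D-2}\,\partial_y^2V(p).
\]
\end{corollary}

\begin{proof}
The vector $y$ exists because $B_1$ is nondegenerate. By Euler's identity, $\D'=\D-\partial_p\partial_y/(D-2)$ is primitive and $\D'^2V(p)=\D^2V(p)-\frac{D-3}{D-2}\partial_y^2V(p)$.
\end{proof}

We now pass from polytopes inside the ball to circular sets that cross its boundary. We use smooth test functions that are themselves volumes. Let $\varphi$ be the survival function of the Beta$(6,6)$ distribution. It equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, it is $C^5$, and $|\varphi^{(l)}|\le C\varphi^{1-l/6}$ for $l\le5$. For $\eta>0$,
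\begin{equation}\label{beta}
\frac{\eta^{11}}{11!}\,\varphi(\xi/\eta)={\rm vol}\{\mathbf u\in\R_+^{11}:u_1+\dots+u_{11}\le\eta,\ u_1+\dots+u_6\ge\xi\}.
\end{equation}
For the rest of this section, $\bL=\bS\oplus\mathbf I_r$ with $\bS$ circular and positive definite.

\begin{definition}
A finite product $f=\prod_i\varphi((G_i-t_i)/\eta_i)$, with $G_i=|a_i|+b_i$ as in \eqref{gauge}, \emph{thresholds} $t_i\in\R$ and \emph{widths} $\eta_i>0$, is \emph{admissible} if
\begin{enumerate}
\item[(A1)] some point with $q<1$ satisfies $G_i<t_i$ for all $i$;
\item[(A2)] for each $i$ with $a_i\ne0$ there is $i'$ with $a_{i'}=0$, $b_{i'}=b_i$ and $t_{i'}+\eta_{i'}<t_i$.
\end{enumerate}
\end{definition}

By (A2), near a point where $a_i(\mathbf z)=0$, either factor $i$ is identically $1$ or factor $i'$ is identically $0$. So $f$ is $C^5$ jointly in $\mathbf x$, the thresholds and the widths. On bounded sets its derivatives of order $l\le5$ satisfy
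\begin{equation}\label{flat}
|\partial^lf|\le Cf^{1-l/6}.
\end{equation}
To a set $\{G\le t\}$ we attach the pair of factors
\begin{equation}\label{pair}
\varphi\big((b-t-\eta)/\eta\big)\,\varphi\big((G-t-3\eta)/\eta\big).
\end{equation}
This pair satisfies (A2), equals $1$ near the set, and vanishes where $G\ge t+4\eta$.

\begin{theorem}\label{HRball}
Let $\mathbf S$ be circular with zero diagonal blocks, and let $\X={\rm tr}(\mathbf S\nabla_{\mathbf z}^2)$. Let $f$ be admissible, with each $a_i$ depending on one block of $\mathbf z$ only. Suppose that $\int(\X\tilde f)\,w=0$ for every $\tilde f$ obtained from $f$ by a small change of thresholds and widths. Then
\[
\int(\X^2f)\,w\ge0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a cutoff near the sphere.} Call a factor of an admissible product \emph{idle} if $G_i<t_i$ throughout the part of the closed support of the product that lies in $\{q\le1\}$. Call it \emph{active} if $G_i>t_i$ at some point of $\{q<1\}$ where the product is positive. The product is in \emph{general position} if every factor is idle or active and the sets $\{G_i=t_i\}$ meet pairwise in sets of $(N-1)$-dimensional measure zero. This holds for almost all thresholds (Appendix \ref{app}). By continuity, we may assume it for $f$.

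Fix a small $\epsilon>0$. By compactness and \eqref{pair}, there is an admissible product $\kappa$ with compact support in $\{q<1\}$ whose inequalities $G_i<t_i$ hold on $\{q\le1-\epsilon\}$. For small $\epsilon$, the product $f\kappa$ is admissible, and each factor of $f$ remains idle or active in it. Perturb the thresholds of $\kappa$ so that $f\kappa$ is in general position. Constants $C$ below do not depend on $\epsilon$ or $\kappa$.

Let $I$ index the active factors of $f\kappa$. We let $p=((t_i,\eta_i)_{i\in I},s)$ vary near the point $p_0$ given by the present values and $s=1$. Idle factors remain equal to $1$ near the support. For $j=0,1,2$ put
\[
V_j(p)=\prod_{i\in I}\frac{\eta_i^{11}}{11!}\int(\X^jf)\,\kappa\,(s^2-q)\,d\mathbf x,\qquad V=V_0 .
\]
Near $p_0$, $V_j$ is homogeneous of degree $D-2j$, where $D=N+11|I|+2$. By \eqref{beta}, $V(p)$ is the integral of $s^2-q(\mathbf x)$ over the convex body
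\[
P(p)=\Big\{(\mathbf x,(\mathbf u_i)_{i\in I}):\ \mathbf u_i\in\R_+^{11},\ \sum_{l\le11}u_{il}\le\eta_i,\ G_i(\mathbf x)\le t_i+\sum_{l\le6}u_{il}\Big\}.
\]
For a direction $y$ in the parameter space, let $\sigma$ be its $s$-component and put
\[
Q(y)=-\partial_y^2\log V(p_0).
\]
Let $\mu_p$ be the probability measure with density $\hat f\hat\kappa w$, where $\hat\kappa(\mathbf x)=\kappa(s\mathbf x)$, $\hat f(\mathbf x)=f(s\mathbf x)/Z(p)$, and $Z(p)$ is the normalizing constant. Note that $1/C\le Z(p_0)\le C$. All derivatives $\partial_y$ below are taken at $p_0$.

\emph{Step 2: $Q$ controls the motion of $\mu_p$.} We claim that, for every $\rho\in C^2(\R^N)$,
\begin{equation}\label{control}
\sigma^2\le2Q(y),\qquad\Big(\partial_y\int\rho\,d\mu_p\Big)^2\le C\,Q(y)\int w|\nabla\rho|^2\,d\mu_{p_0}.
\end{equation}
We linearize Pr\'ekopa's theorem, in the spirit of \citet{BL}. At $s=1$, the second derivative of $-\log(s^2-q(\mathbf x))$ in the direction $(\dot s,\dot{\mathbf x})=(\sigma,\sigma\mathbf x+\boldsymbol\zeta)$ equals
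\[
\sigma^2+\big(\sigma-2\mathbf x^T\bL^{-1}\boldsymbol\zeta/w\big)^2+2q(\boldsymbol\zeta)/w .
\]
The derivative of $\rho(\mathbf x/s)$ in that direction is $\langle\boldsymbol\zeta,\nabla\rho\rangle$. Let $c(\mathbf x)$ be smooth with $c>\frac12w\,\nabla\rho^T\bL\nabla\rho$, and put
\[
\Phi(\mathbf x,s,\gamma)=-\log(s^2-q(\mathbf x))-s^2/4-\gamma\rho(\mathbf x/s)+\gamma^2c(\mathbf x)/2 .
\]
Its Hessian is positive definite when $(s,\gamma)=(1,0)$. So $\Phi$ is convex for $\mathbf x$ in a fixed compact convex subset of $\{q<1\}$ and $(s,\gamma)$ near $(1,0)$. By Pr\'ekopa's theorem, $\log\int_{P(p)}e^{-\Phi}$ is concave in $(p,\gamma)$ near $(p_0,0)$. Its Hessian in the directions $y$ and $\gamma$ is
\[
\begin{pmatrix}\sigma^2/2-Q(y)&\partial_y\int\rho\,d\mu_p\\[2pt] \partial_y\int\rho\,d\mu_p&{\rm Var}_{\mu_{p_0}}(\rho)-\int c\,d\mu_{p_0}\end{pmatrix}.
\]
This matrix is negative semi-definite. Letting $c$ approach its lower bound gives \eqref{control}.

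\emph{Step 3: $\nabla^2V(p_0)$ is invertible.} Suppose $Q(y)=0$. By \eqref{control}, $\sigma=0$ and the density of $\mu_p$ has zero derivative along $y$. Put $\xi_i=(G_i-t_i)/\eta_i$. Then
\begin{equation}\label{score}
\sum_{i\in I}\frac{\varphi'(\xi_i)}{\varphi(\xi_i)}\,\frac{y_{t_i}+\xi_iy_{\eta_i}}{\eta_i}
\end{equation}
is constant on the open convex set $O=\{f\kappa>0\}$. By (A1) the constant is $0$.

Suppose that $I'=\{i:(y_{t_i},y_{\eta_i})\ne0\}$ is nonempty. The convex set $O'=O\cap\{G_i<t_i,\ i\in I'\}$ is open and nonempty. It is not dense in $O$, since the factors are active. So $O\cap\partial O'$ has positive $(N-1)$-dimensional measure, and it contains a point lying on exactly one of the sets $\{G_i=t_i\}$, $i\in I'$. Near that point \eqref{score} reduces to a single term, which is not identically zero. This contradiction shows that $y=0$.

Hence $Q$ is positive definite. The form $\partial_y^2V/V=(\partial_y\log V)^2-Q(y)$ is therefore negative definite on a hyperplane. It is positive at $y=p_0$, so it is nondegenerate.

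\emph{Step 4: approximation by polytopes.} Let $y$ be the solution of
\begin{equation}\label{yeq}
\partial_y\nabla V(p_0)=\nabla V_1(p_0).
\end{equation}
We show that
\begin{equation}\label{limit}
V_2(p_0)\ge\frac{D-3}{D-2}\,\partial_y^2V(p_0).
\end{equation}
For each $a_i\ne0$, replace $|a_i(\mathbf z)|$ by the gauge of a regular $M$-gon,
\[
\max_{1\le l\le M}{\rm Re}\big\{e^{-\sqrt{-1}\,(\theta_i+2\pi l/M)}a_i(\mathbf z)\big\}.
\]
Mark the resulting objects by a superscript $M$. For large $M$, $P^M(p)$ is a polytope on which $s^2-q>0$. By Appendix \ref{app}, we can choose the angles and $p_M\to p_0$ so that, at every point of $P^M(p_M)$, the constraints holding with equality have independent normals. Thus $P^M(p_M)$ is simple, and constraints that do not define facets hold strictly and may be ignored.

Apply Lemma \ref{lorentz} with $\mathbb L=\R\times\R^N$, the form $s^2-q$, the map $\mathbf M(\mathbf x,\mathbf u)=(0,\mathbf x)$ and $c=(s,\mathbf 0)$. Translating $\mathbf z$ in the factors of $f^M$ changes the support numbers linearly. So $\X$ defines an operator $\D$ of order two in the support numbers, and $V_j^M$ is obtained by applying $\D^j$ to the polynomial of Lemma \ref{lorentz}.

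Rotation of $\mathbf z$ through $2\pi/M$ acts on the variables of that polynomial. It permutes the sides of each polygon cyclically and rotates the $\mathbf z$-part of $c$. It fixes the polynomial and the base point. It also fixes $\D$, since $\mathbf S$ is circular. By averaging, the vector $y_M$ of Corollary \ref{ineq} can be chosen invariant. Then it moves all sides of a polygon equally and has no component in the $\mathbf z$-part of $c$. After adding a translation in $\mathbf v$ and $\mathbf u$, which annihilates the polynomial, $y_M$ is a direction in the space of parameters $p$. Therefore
\[
\partial_{y_M}\nabla V^M(p_M)=\nabla V_1^M(p_M),\qquad V_2^M(p_M)\ge\frac{D-3}{D-2}\,\partial_{y_M}^2V^M(p_M).
\]

The convex functions $G_i^M$ are uniformly Lipschitz and converge locally uniformly, so their gradients converge almost everywhere. Since $\mathbf S$ has zero diagonal blocks, $\X$ differentiates each block at most once. Dominated convergence gives $\nabla^2V^M(p_M)\to\nabla^2V(p_0)$ and $\nabla V_1^M(p_M)\to\nabla V_1(p_0)$. By Step 3, $y_M\to y$.

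Likewise $\X^2$ differentiates each block at most twice. For fixed $\mathbf v$, the function $f^M$ is a product of functions of the separate blocks. Their second derivatives are measures of locally bounded mass, uniformly in $M$ and $\mathbf v$, again because the $G_i^M$ are convex and uniformly Lipschitz. So the distributions $\X^2f^M$ are measures of locally uniformly bounded mass, and they converge weakly to $\X^2f$. The function $\kappa^M(s^2-q)$ is continuous, and its pairing with $\X^2f^M$ gives the integral in $V_2^M$. These functions converge uniformly and are supported in a fixed compact set. Hence $V_2^M(p_M)\to V_2(p_0)$, and \eqref{limit} follows.

\emph{Step 5: removal of the cutoff.} Put
\[
\Theta(p)=V_1(p)/V(p)=s^{-2}\int(\X\hat f)\,\hat\kappa\,w .
\]
By hypothesis, $\int(\X\hat f)w=0$ for all $p$ near $p_0$. So $\hat\kappa$ may be replaced by $\hat\kappa-1$, and $|\Theta(p_0)|\le C\epsilon$. We claim that, for every direction $y$,
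\begin{equation}\label{small}
|\partial_y\Theta|\le C\sqrt{\epsilon\,Q(y)} .
\end{equation}

Write $\dot f=\partial_y\hat f$ and $\dot\kappa=\partial_y\hat\kappa$. On $\{q\le1\}$, the function $\dot f$ lies in the finite-dimensional space spanned by $f$ and its derivatives in the thresholds and widths. This space does not depend on $\epsilon$. Choose finitely many smooth functions $\rho$ with compact support in $\{q<1\}$ such that the functionals $\int\rho\dot fw$ separate its points. For small $\epsilon$ these functionals equal $\partial_y\int\rho\,d\mu_p$. By \eqref{control}, \eqref{flat} and the equivalence of norms,
\[
|\X\dot f|\le C\sqrt{Q(y)},\qquad|\dot f|\le C\sqrt{Q(y)}\,f^{5/6}\qquad\text{on }\{q\le1\}.
\]
Now
\[
\partial_y\Theta=-2\sigma\Theta+\int(\X\dot f)(\kappa-1)w+\frac1Z\int(\X f)\,\dot\kappa\,w .
\]
The first two terms are at most $C\epsilon\sqrt{Q(y)}$ in absolute value.

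For the third term, take a smooth $0\le\chi\le1$ with $\chi=1$ on $\{w\le\epsilon\}$, $\chi=0$ on $\{w\ge2\epsilon\}$ and $|\nabla\chi|\le C/\epsilon$. For $\gamma>0$ put $\rho=\chi\,\X f/(f+\gamma)$. Then
\[
\frac1Z\int\rho f\dot\kappa\,w=\partial_y\int\rho\,d\mu_p-\int\rho\dot f\kappa\,w .
\]
By \eqref{flat}, on $\{q\le1\}$ we have $|\rho\dot f|\le C\chi\sqrt{Q(y)}$ and $f|\nabla\rho|^2\le C(\chi^2+|\nabla\chi|^2)$, uniformly in $\gamma$. So
\[
\int w|\nabla\rho|^2d\mu_{p_0}\le C\int w^2(\chi^2+|\nabla\chi|^2)\le C\epsilon .
\]
By \eqref{control}, $|\int\rho f\dot\kappa w|\le C\sqrt{\epsilon Q(y)}$. Let $\gamma\downarrow0$. Since $\chi=1$ on the support of $\dot\kappa$, this proves \eqref{small}.

Finally take $y$ as in \eqref{yeq}. Pairing \eqref{yeq} with $p_0$ gives $\partial_y\log V=\Theta'$, where $\Theta'=\frac{D-2}{D-1}\Theta$. Pairing it with $y$ gives $\Theta'^2-Q(y)=\partial_y\Theta+\Theta\Theta'$. Since $\Theta'^2\le\Theta\Theta'$, we get $Q(y)\le|\partial_y\Theta|$, and so $Q(y)\le C\epsilon$ by \eqref{small}. By \eqref{limit},
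\[
\frac1Z\int(\X^2f)\,\kappa\,w=\frac{V_2(p_0)}{V(p_0)}\ge-Q(y)\ge-C\epsilon .
\]
Letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

\section{Stochastic Ordering Results}\label{results}

Fix points $\lambda_1,\dots,\lambda_m$ of a Euclidean space. For a positive semi-definite block matrix $\bS=(\bS_{jl})_{j,l\le m}$ put
\begin{equation}\label{flow}
\bS_\tau=\big(\tau^{|\lambda_j-\lambda_l|^2}\,\bS_{jl}\big)_{j,l\le m},\qquad0\le\tau\le1,
\end{equation}
with $0^0=1$. The multipliers form a correlation matrix. By the Schur product theorem, $\bS_\tau$ is positive semi-definite, and it is positive definite if $\bS$ is. The vertices of a regular simplex with unit edges multiply all off-diagonal blocks by $\tau$. For $m=2$ this gives \eqref{two}.

\begin{theorem}\label{main}
Let $\bS$ be circular and positive semi-definite, let $\psi$ be any characteristic generator in dimension $N=2n+r$, and let
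\[
(\bX_1,\dots,\bX_m,\bX_0)\sim{\rm ELL}_N\big((\mathbf 0,\boldsymbol\mu_0),\ \bS_\tau\oplus\boldsymbol\Gamma,\ \psi\big),
\]
where $\bX_j\in\C^{n_j}$ and $\bX_0\in\R^r$. If $K_j\subset\C^{n_j}\times\R^r$ are circular convex sets, then
\[
P_\tau\big((\bX_j,\bX_0)\in K_j,\ j=1,\dots,m\big)
\]
is nondecreasing in $\tau\in[0,1]$.
\end{theorem}

\begin{proof}
Since $|\lambda_j-\lambda_l|^2$ is a sum over coordinates, the operation \eqref{flow} is a composition of operations with real $\lambda_j$. So assume $\lambda_j\in\R$. Condition on $R$; the case $R=0$ is trivial. By absorbing $R$, $\boldsymbol\mu_0$ and $\boldsymbol\Gamma$ into the sets, we may assume $R=1$, $\boldsymbol\mu_0=\mathbf 0$ and $\boldsymbol\Gamma=\mathbf I_r$.

Let $K\subset\C^n\times\R^r$ be the set defining the event. If $(\mathbf z,\mathbf v)\in K$, then $(\mathbf 0,\mathbf v)\in K$. We may assume that $K$ has such a point with $|\mathbf v|\le1$, since otherwise the probability is $0$ for all $\tau$. Write each $K_j$ as a countable intersection of sets $\{G\le t\}$. Take finitely many of these sets, and let $f$ be the product of their pairs \eqref{pair}. It is enough to prove that $Ef$ is nondecreasing in $\tau$, because we can then let $\eta\downarrow0$ and add the remaining sets.

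By continuity, assume that $\bS$ is positive definite and $0<\tau<1$. The product $f$ is admissible: (A1) holds at some point $(\mathbf 0,\mathbf v)$ with $|\mathbf v|<1$.

Let $\mathbf A$ be block diagonal with blocks $\lambda_j\mathbf J$, so that $e^{\theta\mathbf A}$ multiplies $\mathbf z_j$ by $e^{i\theta\lambda_j}$. Put $\bS(\theta)=e^{\theta\mathbf A}\bS_\tau e^{-\theta\mathbf A}$. Its blocks are $e^{\theta(\lambda_j-\lambda_l)\mathbf J}(\bS_\tau)_{jl}$. Hence $\mathbf S=\bS'(0)$ is circular with zero diagonal blocks, and
\[
\bS''(0)=-\tau\,\frac{d\bS_\tau}{d\tau}.
\]
The function $f$ is invariant under $e^{\theta\mathbf A}$, whatever its thresholds and widths. So the functions $F_0$ and $F_1$ of Lemma \ref{identity} are constant along $\bS(\theta)\oplus\mathbf I_r$.

One differentiation of $F_1$ in $\theta$ gives $\int(\X f)w=0$ for all nearby thresholds and widths. This is the hypothesis of Theorem \ref{HRball}. Two differentiations of $F_0$ give
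\[
\tau\,\frac{d}{d\tau}F_0(\bS_\tau\oplus\mathbf I_r)=\partial_{\mathbf S}^2F_0=c_0|\bS_\tau|^{-1/2}\int(\X^2f)\,w ,
\]
which is nonnegative by that theorem.
\end{proof}

Conditioning on $\bZ$ gives the version for mixtures.

\begin{corollary}\label{mix}
Theorem \ref{main} remains true for
\[
(\bY_1,\dots,\bY_m,\bY_0)\sim{\rm GLSE}_N\big((\mathbf 0,\boldsymbol\mu_0),\bS_\tau\oplus\boldsymbol\Gamma,(\mathbf 0,\boldsymbol\delta_0),\psi,\alpha,\beta,H\big),
\]
with arbitrary $\boldsymbol\mu_0$, $\boldsymbol\delta_0$, $\psi$, $\alpha$, $\beta$ and $H$.
\end{corollary}

The real component in Theorem \ref{main} lets us treat real matrices with an odd number of columns as well as an even number.

\begin{corollary}\label{columns}
Let $k\ge2$, and let $\bS$ be any real positive semi-definite $n\times n$ matrix. Let $\bX$ be a random $n\times k$ matrix with row blocks $\bX_1,\dots,\bX_m$ and
\[
{\rm vec}\,\bX\sim{\rm ELL}_{nk}(\mathbf 0,\mathbf I_k\otimes\bS_\tau,\psi).
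\]
If the convex sets $K_j\subset\R^{n_j\times k}$ are invariant under right multiplication by $O(k)$, then $P_\tau(\bX_j\in K_j,\ j\le m)$ is nondecreasing in $\tau$.
\end{corollary}

\begin{proof}
It suffices to treat $E\prod_jf_j(\bX_j)$ with $f_j=\exp\{-M\,{\rm dist}(\cdot,K_j)^2\}$, with $R$ fixed and $\bS$ positive definite. Let $F(\tau_1,\dots,\tau_k)$ be this expectation when column $l$ has dispersion $\bS_{\tau_l}$. The function $F$ is symmetric and $C^1$ on $(0,1)^k$.

Regard the first two columns as real and imaginary parts, and the other columns as $\bX_0$. Each $f_j$ is a mixture of indicators of circular convex sets. So Theorem \ref{main} gives $\partial_1F+\partial_2F\ge0$ on the diagonal. By symmetry all partial derivatives are equal there, so they are nonnegative.
\end{proof}

The restriction $k\ge2$ in Corollary \ref{columns} cannot be dropped.

\begin{example}\label{counter}
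Let $k=1$, $n=m=3$, $\lambda_j=j$ and $R=1$. Let $\bS$ have unit diagonal and all other entries equal to $1/2$, so that $\bS^{-1}=2\mathbf I-\frac12\mathbf 1\mathbf 1^T$. The maximum of $\mathbf x^T\bS^{-1}\mathbf x$ over $[-1,1]^3$ is $11/2$. It is attained only at vertices, one of which is $\mathbf e=(1,-1,1)^T$. With $c=\sqrt{2/11}$, the cube $[-c,c]^3$ therefore has probability $0$ at $\tau=1$.

Since $\bS^{-1}\mathbf e=(\frac32,-\frac52,\frac32)^T$,
\[
\frac d{d\tau}\,\mathbf e^T\bS_\tau^{-1}\mathbf e\,\Big|_{\tau=1}=-\Big(4\cdot\frac94-\frac{15}4-\frac{15}4\Big)=-\frac32 .
\]
For $\tau$ slightly below $1$, the vertex $c\mathbf e$ lies outside the ellipsoid whose surface carries $\bX$. The cube then has positive probability, so monotonicity fails.
\end{example}

For two real blocks, one of them planar, no circular symmetry is needed. The proof examines the crossings of two convex curves, as \citet{Pitt} did in the normal case.

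\begin{theorem}\label{planar}
Let $(\bX_1,\bX_2)\sim{\rm ELL}_{n_1+n_2}(\mathbf 0,\bS_\tau,\psi)$ be real, with $\bS_\tau$ as in \eqref{two} and $\min(n_1,n_2)\le2$. Then \eqref{problem} holds for every $\psi$ and all symmetric convex sets $K_1,K_2$.
\end{theorem}

\begin{proof}
Let $n_1\le2$. We may assume that $\bS$ is positive definite, that $\bS_{11}=\mathbf I$, that $K_1$ is a polytope, that $K_2$ has interior points, and that the density generator is
\[
g=-\bar g',\qquad\bar g(u)=\big(1+e^{(u-1)/\epsilon}\big)^{-1}.
\]
Indeed, approximation and integration over level sets then give the statement for products of two bounded, continuous, even log-concave functions. In that form it passes to singular $\bS$ and, as $\epsilon\downarrow0$, to the sphere. Decreasing limits return to closed sets, and conditioning on $R$ gives all generators.

\emph{Step 1: the derivative.} Write $q(\mathbf x,\mathbf y)=|\mathbf x|^2+q_2(\mathbf y-\tau\bS_{21}\mathbf x)$ with $q_2$ positive definite, and put
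\[
W(\boldsymbol\xi,\mathbf x)=\int_{K_2}\bar g\big(|\mathbf x|^2+q_2(\mathbf y-\tau\bS_{21}\boldsymbol\xi)\big)d\mathbf y,\qquad
h(\mathbf x)=W(\mathbf x,\mathbf x),\qquad\mathbf F(\mathbf x)=-\nabla_{\boldsymbol\xi}W(\mathbf x,\mathbf x).
\]
By Lemma \ref{identity} and the divergence theorem, $\tau\,dP_\tau/d\tau$ is a positive multiple of $\int_{\partial K_1}\langle\mathbf F,\mathbf n\rangle$, where $\mathbf n$ is the outer normal.

By Pr\'ekopa's theorem, $W$ is log-concave in $\boldsymbol\xi$. It is also even in $\boldsymbol\xi$, so $\langle\mathbf F,\mathbf x\rangle\ge0$. This settles $n_1=1$. Let $n_1=2$. Since $-\nabla h$ equals $\mathbf F$ plus a nonnegative multiple of $\mathbf x$,
\begin{equation}\label{FN}
\langle\mathbf F,-\nabla h\rangle\ge0 .
\end{equation}
The function $-\log\bar g$ is convex, with slope bounded below by a positive constant on $[0,\infty)$. So $h$ is even and strongly log-concave. In particular it is piecewise strictly monotone along $\partial K_1$. With $\mathbf t$ the unit tangent,
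\[
\int_{\partial K_1}\langle\mathbf F,\mathbf n\rangle=\int_0^\infty\sum_{\partial K_1\cap\{h=c\}}\frac{\langle\mathbf F,\mathbf n\rangle}{|\langle\nabla h,\mathbf t\rangle|}\,dc .
\]
For all but finitely many $c$, the crossings are transversal and avoid the vertices. They are the endpoints of the arcs of $\partial K_1$ inside $O=\{h>c\}$. Fix such an arc, with endpoints $\mathbf x,\mathbf x'$. We show that the two corresponding terms have a nonnegative sum.

\emph{Step 2: from the arc to its chord.} The closed arc is disjoint from its reflection in the origin, so it subtends an angle less than $\pi$. Choose orthonormal coordinates in which its chord lies on the line $x_1=t>0$.

At $\mathbf x$, let $\boldsymbol\nu$ be the outer normal of $O$, and let $\mathbf T$ be the unit tangent of $\partial O$ that points out of $K_1$. Then $\langle\mathbf n,\mathbf T\rangle>0$. Also $\langle\mathbf e_1,\mathbf T\rangle>0$, because $\mathbf T$ points into the sector spanned by the arc, where $\partial O$ lies beyond the chord. The difference
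\[
\frac{\mathbf n}{\langle\mathbf n,\mathbf T\rangle}-\frac{\mathbf e_1}{\langle\mathbf e_1,\mathbf T\rangle}
\]
is orthogonal to $\mathbf T$, so it equals $\gamma\boldsymbol\nu$ for some $\gamma$. The vector $\mathbf x'-\mathbf x$ has nonpositive inner product with $\mathbf n$, zero inner product with $\mathbf e_1$, and negative inner product with $\boldsymbol\nu$. Hence $\gamma\ge0$.

We have $|\langle\nabla h,\mathbf t\rangle|=|\nabla h|\langle\mathbf n,\mathbf T\rangle$ and $|\partial_2h|=|\nabla h|\langle\mathbf e_1,\mathbf T\rangle$. So \eqref{FN} gives
\begin{equation}\label{chord}
\frac{\langle\mathbf F,\mathbf n\rangle}{|\langle\nabla h,\mathbf t\rangle|}\ge\frac{\langle\mathbf F,\mathbf e_1\rangle}{|\partial_2h|}
\end{equation}
at $\mathbf x$, and in the same way at $\mathbf x'$.

\emph{Step 3: the chord.} The function $(a,b)\mapsto W((a,b),(t,b))$ is even and log-concave. Let $L(a)$ be the length of $\{b:W((a,b),(t,b))>c\}$. Then $L$ is even and is concave on its support, so $L'(t)\le0$. By the implicit function theorem, $-L'(t)$ is the sum of the right-hand sides of \eqref{chord} at $\mathbf x$ and $\mathbf x'$. This completes the proof.
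\end{proof}

\section{Some Applications}\label{appl}

\subsection{Extension of Royen's theorem}

Taking Euclidean balls in Corollary \ref{columns} gives the following result. For the normal generator, two groups of rows and integer degrees of freedom, it is due to \citet{Royen}.

\begin{corollary}
Let $k\ge2$ and ${\rm vec}\,\bX\sim{\rm ELL}_{nk}(\mathbf 0,\mathbf I_k\otimes\bS_\tau,\psi)$. For every $\psi$, the joint distribution function of the diagonal entries of $\bX\bX^T$ is nondecreasing in $\tau$.
\end{corollary}

The uniform law on the sphere arises whenever a statistic is normalized by the total sum of squares.

\begin{example}
Let $\bU$ be uniform on the unit sphere of $\C^n$, $n\ge2$, and let $\mathbf a_1,\dots,\mathbf a_m$ be unit vectors with $m\le n$. The vector $(\mathbf a_j^*\bU)_{j\le m}$ is complex elliptical, with the Gram matrix as its dispersion. Comparing $\tau=1$ with $\tau=0$ gives, for $t>0$,
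\[
P\Big(\max_{j\le m}|\mathbf a_j^*\bU|^2>t\Big)\le\sum_{j=1}^m(-1)^{j-1}\binom mj(1-jt)_+^{n-1}.
\]
The right-hand side is the exact probability for orthonormal vectors, as in \citet{Fisher}. So, for complex white Gaussian noise, Fisher's periodogram test is conservative at any $m\le n$ frequencies, whether or not they lie on the Fourier grid.
\end{example}

\subsection{Applications in risk models}

Let $\|\cdot\|_j$ be a seminorm on the complex space $\C^{n_j}$. In Corollary \ref{mix}, regard $L_j=\|\bY_j\|_j$ as the loss on line $j$, and the coordinates of $\bY_0\in\R^m$ as random reserves, which may be skewed. The sets $\{(\mathbf z,\mathbf v):\|\mathbf z\|_j\le v_j\}$ are circular and convex. So the probability that all lines are solvent is nondecreasing in $\tau$, for every generator and mixing law.

For two lines we obtain orderings of the aggregate loss, the largest loss and the Gini difference. \citet{PZY} study these quantities for the coordinates of a GLSE vector.

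\begin{corollary}
Let $(\bY_1,\bY_2)\sim{\rm GLSE}(\mathbf 0,\bS_\tau,\mathbf 0,\psi,\alpha,\beta,H)$ with $\bS_\tau$ as in \eqref{two}, and let $L_j^\tau=\|\bY_j\|_j$. Assume either that $\bS$ is circular and the seminorms are complex, or that the seminorms are real and one block has real dimension at most two. Then, for $\tau\le\tau'$,
\[
(L_1^\tau,L_2^\tau)\le_{sm}(L_1^{\tau'},L_2^{\tau'}),
\]
where $\le_{sm}$ is the supermodular order. In particular, $\max(L_1^\tau,L_2^\tau)$ decreases with $\tau$ in the usual stochastic order. If the means are finite, then $L_1^\tau+L_2^\tau$ increases in the convex order and $|L_1^\tau-L_2^\tau|$ decreases in the increasing convex order.
\end{corollary}

\begin{proof}
The marginals do not depend on $\tau$. By Theorem \ref{main} or Theorem \ref{planar}, applied conditionally on $\bZ$, the joint distribution function is nondecreasing in $\tau$. For pairs this is equivalent to the supermodular order \citep{MS}. The functions $-u(\max(a,b))$, $u(a+b)$ and $-u(|a-b|)$ are supermodular when $u$ is increasing, convex, and increasing convex, respectively.
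\end{proof}

\section{Concluding Remarks}\label{remarks}

For complex elliptical vectors and circular convex sets, the monotone correlation inequality holds for every generator, as Slepian's inequality does. The same is true for real matrices with at least two columns and $O(k)$-invariant convex sets, and for symmetric convex sets when one of two real blocks has dimension at most two.

The remaining case of \eqref{problem} for an arbitrary generator is that of two real blocks, each of dimension at least three, and sets that are only symmetric. Our argument uses a continuous symmetry, both to verify the hypothesis of Theorem \ref{HRball} and to identify the derivative in $\tau$. Example \ref{counter} shows that a proof of the remaining case must use some feature of two-block scaling that the general operation \eqref{flow} lacks.

\appendix
\section{General position}\label{app}

\emph{Thresholds (Step 1 of Theorem \ref{HRball}).} The maximum of $G_i$ over
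\[
\{q\le1,\ G_j\le t_j+\eta_j\text{ for all }j\ne i\}
\]
does not depend on $t_i$, so it differs from $t_i$ for almost all thresholds. If it is smaller, factor $i$ is idle. If it is larger, the segment from a maximizer to the point in (A1) shows that factor $i$ is active. Next, by (A1), the set $\{G_i=t_i\}$ is empty or is the boundary of a convex set, so it has $\sigma$-finite surface measure. Hence only countably many level sets of $G_j$ meet it in positive measure. The same arguments apply to the thresholds of $\kappa$ when those of $f$ are fixed.

\emph{Simplicity (Step 4 of Theorem \ref{HRball}).} Suppose that a constraint from polygon $i$ holds with equality at a point of $P^M(p)$. By (A2), $a_i(\mathbf z)\ne0$ there. So equality holds for one side or for two adjacent sides. In the second case, the two equations are
\[
\arg a_i(\mathbf z)-(2l+1)\pi/M=\theta_i\pmod{2\pi},\qquad
\cos(\pi/M)|a_i(\mathbf z)|+b_i(\mathbf v)-\sum_{j\le6}u_{ij}=t_i ,
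\]
and the gradients of their left-hand sides span the same plane as the two normals.

Fix a pattern of equalities, and fix $\theta_i$ for those polygons that contribute a single side. Restrict to the coordinate subspace on which the prescribed variables $u_{ij}$ vanish. The remaining equalities say that a smooth map of $(\mathbf x,\mathbf u)$ takes a value whose coordinates are distinct parameters among the $t_i$, $\eta_i$ and $\theta_i$. By Sard's theorem, almost every value is regular, which means that the normals are independent. There are finitely many patterns, so Fubini's theorem gives the claim for almost all $(p,\theta)$ with $p$ near $p_0$.

\end{document}
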